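\documentclass[12pt,onecolumn]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\setcitestyle{aysep={}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\QH}{\mathcal Q_H}

\title{Breaking the $2^n$ Barrier for Fixed-Precision Standard Quadratic Programming: Explicit Search Domains for Classical and Quantum Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard quadratic program (StQP) in $n$ variables can be solved exactly by examining the $2^n$ possible supports of a minimizer. Cesarone, Corradini and Scozzari turned this enumeration into a quantum algorithm with about $2^{n/2}$ oracle calls, and asked whether the convexity structure of an instance can confine the search to a smaller domain that is still efficiently accessible. We obtain an exponentially smaller domain at every fixed precision. Suppose that the positive numbers among $q_{ii}+q_{jj}-2q_{ij}$ are integers not exceeding $H$. This covers integer matrices with bounded entries, dense or sparse and of any inertia, together with arbitrary linear terms. We construct a list of at most $2^{(1-\varepsilon)n}$ supports, with $\varepsilon=\varepsilon(H)>0$, that contains an optimal support and the support of every strict local minimizer. Each entry of the list is computable from its index in polynomial time. Consequently, exact StQP and copositivity testing take $2^{(1-\varepsilon)n}$ deterministic steps or $2^{(1-\varepsilon)n/2}$ quantum gates, up to polynomial factors, in polynomial space and without quantum random-access memory. For the same matrices, Sperner's bound on the number of strict local minimizers improves by an exponential factor. The constant $\varepsilon(H)$ is very small, and we leave open whether it can be made independent of $H$.
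\end{abstract}

\section{Introduction}
\label{sec:intro}

Given a symmetric $n\times n$ matrix $Q$, the standard quadratic program is
\begin{equation}\label{eq:stqp}
(\mathrm{StQP})\qquad v^*=\min_{x\in\Delta^n}x^TQx,
\qquad \Delta^n=\{x\in\mathbb R^n_+: e^Tx=1\},
\end{equation}
where $e$ is the vector of ones \citep{Bomze1998}. The matrix $Q$ is copositive exactly when $v^*\ge0$. The strict local minimizers of \eqref{eq:stqp} are the evolutionarily stable strategies of the game with payoff matrix $-Q$. The problem is NP-hard already for matrices of zeros and ones, since these encode maximum clique \citep{MotzkinStraus1965}.

\paragraph{Exact approaches to StQP.}
For maximum clique itself, exhaustive search is far from optimal: time $1.1996^n\poly(n)$ suffices \citep{XiaoNagamochi2017}. Efficient exact methods are also known for certain random StQPs \citep{Chen2026} and for box-constrained quadratic programs under structural assumptions \citep{DelPiaKhajavirad2026}. For arbitrary instances one uses implicit enumeration \citep{ScozzariTardella2008}, and tree searches of this kind can be accelerated almost quadratically by quantum algorithms \citep{Montanaro2020}. We are not aware of a published worst-case bound $c^n$ with $c<2$ for StQP or for copositivity testing, even when the entries of $Q$ are integers in an arbitrary fixed range. The situation for counting is similar. Supports of strict local minimizers form an antichain, so there are at most $\binom n{\lfloor n/2\rfloor}$ of them, while known constructions have slightly more than $1.49^n$ \citep{Broom1993,Bomze2018}.

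\paragraph{Quantum search over supports.}
Some global minimizer lies in the relative interior of a face on which the objective is strictly convex \citep{ScozzariTardella2008}. \citet{Cesarone2026} build reversible circuits that recognize and compare the corresponding \emph{admissible} supports, and apply the minimum-finding algorithm of \citet{DurrHoyer1996}. Admissible supports are cliques of the \emph{convexity graph}, whose edges are the pairs with $\gamma_{ij}=q_{ii}+q_{jj}-2q_{ij}>0$. Their algorithm therefore searches all supports up to a bound on the clique number, which takes about $2^{n/2}$ oracle calls in the worst case.

\paragraph{The gap: the size of the domain.}
\citet{Cesarone2026} close by asking whether the convexity graph can be used to reach a smaller candidate domain, with the cost of building and accessing that domain included. The graph alone cannot do this in general, and neither can admissibility: for the identity matrix, the graph is complete and every support is admissible. First-order optimality alone also fails, since for the negative of the identity every support carries a Karush--Kuhn--Tucker (KKT) point. We show that at fixed precision the two conditions cannot both be ineffective. Either many small faces are not strictly convex, or the KKT conditions make a constant fraction of the support predictable from the remainder and a short hint.

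\paragraph{Contributions.}
Our results hold whenever the weights $\gamma_{ij}$ on the edges of the convexity graph lie in $\{1,\dots,H\}$. Below, $\varepsilon>0$ depends only on $H$.
\begin{enumerate}[leftmargin=*]
\item \emph{An exact decomposition} (Section~\ref{sec:integer}). If all small principal submatrices of a bounded integer matrix are positive semidefinite, then a quarter of its rows form a sparse matrix plus a matrix of low rank. The relative rank can be made smaller than any prescribed positive function of the sparsity.
\item \emph{An explicit search domain} (Section~\ref{sec:domain}). All admissible supports that carry a KKT point belong to a list of length at most $2^{(1-\varepsilon)n}$. The list is never stored, since any entry can be computed in polynomial time. This is our main result, Theorem~\ref{thm:domain}.
\item \emph{Algorithms and counting} (Section~\ref{sec:search}). An exact rational global minimizer is found in deterministic time $2^{(1-\varepsilon)n}$, or with $2^{(1-\varepsilon)n/2}$ quantum gates, up to polynomial factors. There are at most $2^{(1-\varepsilon)n}$ strict local minimizers.
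\end{enumerate}

\paragraph{Scope and positioning.}
We assume nothing about sparsity, rank, inertia, conditioning, degeneracy or clique number. In particular, the worst-case exponent of \citet{Cesarone2026} improves for every fixed value of their entry-size parameter $B$. The result has the same form as the known bounds for $k$-SAT \citep{Paturi1999}, with an exponential saving for each fixed value of a parameter. We have not obtained a saving that is uniform in the precision, and our constants have no practical value.

Several ingredients have precedents. Graphs and signed graphs with bounded smallest eigenvalue consist of large near-cliques and a part of bounded degree \citep{Hoffman1973,Kim2016,Cao2026}. Related decompositions into block matrices hold under a bound on the factorization norm \citep{GohHatami2025,Beke2026}. Section~\ref{sec:integer} proves the variant needed here, which allows arbitrary bounded integer entries and assumes only a local condition. It borrows the device of subtracting averages while keeping values close to integers from \citet{GreenSanders2008} and \citet{GohHatami2025}. Its pigeonhole argument over scales is of the kind used by \citet{Alon2000} and \citet{CyganPilipczuk2015}. Section~\ref{sec:domain} combines three familiar ideas: saving on neighborhoods of bounded size \citep{Bjorklund2012}, treating a low-dimensional coupling by a hyperplane arrangement \citep[cf.][]{DelPia2020}, and describing a linear separation by its support vectors \citep{LittlestoneWarmuth1986}.

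\vskip 7pt
\noindent\textbf{Organization.} Section~\ref{sec:stqp} introduces critical supports and search domains. Section~\ref{sec:integer} proves the decomposition, and Section~\ref{sec:domain} uses it to build the domain. Section~\ref{sec:search} derives the algorithms and the counting bound, and Section~\ref{sec:conclusions} states what remains open. One calculation is deferred to Appendix~\ref{app:proofs}.

\section{Support characterization of StQP}
\label{sec:stqp}

We write $[n]=\{1,\dots,n\}$ and denote the unit vectors by $e_i$. For a matrix $A$, the submatrix formed by the rows in $T$ is $A[T]$.

\subsection{Critical supports}

For a nonempty $I\subseteq[n]$, let $\Delta^n_I$ be the face of $\Delta^n$ spanned by the vertices $e_i$, $i\in I$. We call $I$ \emph{definite} if the objective is strictly convex on this face, that is, if
\[
u^TQu>0\qquad\text{for all }u\ne0\text{ with }\supp(u)\subseteq I\text{ and }e^Tu=0.
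\]
Otherwise $I$ is an \emph{obstruction}. A definite set contains no obstruction.

A definite set $I$ determines a unique minimizer $x^I$ on the affine hull of $\Delta^n_I$, with value $w(I)$. As in \citet{Cesarone2026}, $I$ is \emph{admissible} if it is definite and $x^I_i>0$ for all $i\in I$. Stationarity on the face gives $(Qx^I)_i=w(I)$ for $i\in I$. We call an admissible support \emph{critical} if $x^I$ also satisfies the KKT conditions on the whole simplex:
\begin{equation}\label{eq:kkt}
y^I:=Qx^I-w(I)e\ge0,\qquad y^I_i=0\quad(i\in I).
\end{equation}
The following observation is standard.

\begin{proposition}[Critical supports suffice]\label{prop:critical}
Let $x$ be a strict local minimizer of \eqref{eq:stqp}, or a global minimizer whose support is inclusion-minimal among global minimizers. Then $I=\supp(x)$ is critical and $x=x^I$.
\end{proposition}

\begin{proof}
First-order optimality gives $(Qx)_j\ge x^TQx$ for all $j$, with equality on $I$. Let $u\ne0$ be supported in $I$, with $e^Tu=0$. The objective at $x+tu$ equals $x^TQx+t^2u^TQu$, so $u^TQu\ge0$. If equality held, the objective would be constant on this line. Then $x$ would not be a strict local minimizer, and following the line to the boundary of $\Delta^n_I$ would give a point with the same value and a smaller support. Hence $I$ is definite, $x=x^I$, and \eqref{eq:kkt} holds.
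\end{proof}

\subsection{Convexity graph and search domains}

The convexity graph of \citet{ScozzariTardella2008} joins $i$ and $j$ when
\[
\gamma_{ij}=q_{ii}+q_{jj}-2q_{ij}>0,
\]
so its nonedges are the obstructions of size two. For an integer $H\ge1$, let $\QH$ be the class of real symmetric matrices, of any order, such that
\[
\gamma_{ij}\in\{1,\dots,H\}\qquad\text{for every edge }\{i,j\}\text{ of the convexity graph}.
\]
The values of $\gamma_{ij}$ on nonedges are unrestricted.

An integer matrix with entries of absolute value at most $2^B$ belongs to $\QH$ for $H=2^{B+2}$. Adding a linear term $2c^Tx$ to the objective replaces $Q$ by $Q+ec^T+ce^T$ and leaves every $\gamma_{ij}$ unchanged, so linear terms of any precision are allowed. Positive scaling preserves minimizers, so data in a fixed range with a fixed number of decimal digits are covered too.

A \emph{search domain} of size $N$ for $Q$ is a map $\pi$ from $[N]$ to the nonempty subsets of $[n]$ whose image contains every critical support. For rational $Q$ of total binary length $L$, a construction of such a domain is \emph{explicit} if $N$, and $\pi(j)$ for any given $j$, can be computed from $Q$ in time $\poly(L)$. Throughout, the coefficients and degrees of polynomial bounds may depend on $H$.

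\section{Exact integer decomposition}
\label{sec:integer}

In this section $h\ge1$ is an integer, and $A$ is a symmetric integer matrix of order $m$ with entries of absolute value at most $h$. We call $A$ \emph{$p$-locally semidefinite} if its principal submatrices of order at most $p$ are positive semidefinite. Write $\ip\alpha\beta=\alpha^TA\beta$. This form is then positive semidefinite on the vectors supported in any fixed set of at most $p$ indices, and the Cauchy--Schwarz inequality applies to such vectors.

A useful example is the identity plus $C^TC$, where $C$ is the vertex--edge incidence matrix of a complete graph. Its rows have $\Theta(\sqrt m)$ nonzero entries, but it becomes diagonal after a correction of rank $O(\sqrt m)$. We find such corrections in general by repeatedly subtracting one integer vector from many rows.

\subsection{Averages of rows}

The vector to be subtracted is a rounded average of rows. Part (a) of the next lemma will control the rounding error, and part (b) will limit how often a row can be changed.

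\begin{lemma}[Averaging]\label{lem:average}
Let $A$ be $p$-locally semidefinite and $t\ge256h^2$. Let $\alpha_1,\dots,\alpha_t\in\mathbb R^m$ be supported in a common set of at most $p-1$ indices. Suppose that, for some $\kappa\in[-h,h]$,
\[
\ip{\alpha_k}{\alpha_k}\le h\quad\text{for all }k,
\qquad
\kappa\le\ip{\alpha_k}{\alpha_l}\le\kappa+1/t\quad\text{for all }k\ne l.
\]
Then $\bar\alpha=t^{-1}\sum_k\alpha_k$ has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $i\in[m]$ there is a $k$ with $|(A\alpha_k)_i-(A\bar\alpha)_i|\le2h/\sqrt t$.
\item If $|(A\bar\alpha)_j|\ge3/4$ for some $j$, then for every $k$,
\[
\ip{\alpha_k-\bar\alpha}{\alpha_k-\bar\alpha}\le\ip{\alpha_k}{\alpha_k}-\frac1{2h}.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:proofs}.

\subsection{Reduction of a dense column}

Set
\[
M=2h^2,\qquad \tau=4^{M+3}h^2,\qquad \eta=\frac{2h}{\sqrt\tau}=2^{-M-2}.
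\]
In particular, $\tau\ge256h^2$. Let $R(t)$ be the least integer such that every coloring of the pairs of an $R(t)$-element set with $2ht+1$ colors has a monochromatic subset of size $t$. It is finite by Ramsey's theorem. Put
\[
D(t)=2(M+1)R(t).
\]

Fix an integer $t_1\ge\tau$, and suppose that $A$ is $p$-locally semidefinite with
\begin{equation}\label{eq:p}
p=t_1^{M+1}+1.
\end{equation}
A \emph{state} consists of a list $\mathcal Z$ of integer vectors and, for each row $k\in[m]$, a residual $s_k\in\mathbb Z^m$, a vector $\alpha_k\in\mathbb Q^m$ and an \emph{age} $g_k\in\{0,\dots,M\}$, such that
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item $Ae_k-s_k$ lies in the span of $\mathcal Z$;
\item $|\supp(\alpha_k)|\le t_1^{g_k}$;
\item $\ip{\alpha_k}{\alpha_k}\le h-g_k/(2h)$;
\item $\|s_k-A\alpha_k\|_\infty\le(2^{g_k}-1)\eta$.
\end{enumerate}
Condition (S1) is the exact identity that we need. The other three serve only to measure progress. In the initial state, $\mathcal Z$ is empty, $s_k=Ae_k$, $\alpha_k=e_k$ and $g_k=0$.

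\begin{proposition}[Reduction step]\label{prop:step}
Let $t$ be an integer with $\tau\le t\le t_1$. Suppose that, in a given state, some coordinate $j$ is nonzero in at least $D(t)$ residuals. Then one can pass to a new state by appending one vector to $\mathcal Z$ and changing the data of exactly $t$ rows, each of whose ages increases by one.
\end{proposition}

\begin{proof}
\emph{Choice of the rows.} Among the rows with $(s_k)_j\ne0$, at least $R(t)$ share the same age $g$ and the same sign of $(s_k)_j$. For any two of them, (S2), (S3) and the Cauchy--Schwarz inequality give $|\ip{\alpha_k}{\alpha_l}|\le h$. Color the pair $\{k,l\}$ by $\lfloor t\ip{\alpha_k}{\alpha_l}\rfloor$. There are at most $2ht+1$ colors, so there is a monochromatic set $W$ of $t$ rows.

The supports of the vectors $\alpha_k$, $k\in W$, cover at most $t\,t_1^g\le p-1$ indices. Hence Lemma~\ref{lem:average} applies to these vectors, with $\kappa$ equal to their color divided by $t$. Let $\bar\alpha$ be their average. The error in (S4) is at most $1/4$, so the numbers $(A\alpha_k)_j$, $k\in W$, have a common sign and absolute value at least $3/4$. Thus $|(A\bar\alpha)_j|\ge3/4$.

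\emph{Rounding.} By Lemma~\ref{lem:average}(a) and (S4), every coordinate of $A\bar\alpha$ is within $\eta+(2^g-1)\eta=2^g\eta\le1/4$ of an integer. Let $z$ be the nearest integer vector to $A\bar\alpha$. Append $z$ to $\mathcal Z$ and, for $k\in W$, set
\[
s_k\leftarrow s_k-z,\qquad \alpha_k\leftarrow\alpha_k-\bar\alpha,\qquad g_k\leftarrow g+1.
\]

\emph{Invariants.} Condition (S1) is preserved by construction. The new $\alpha_k$ has at most $t\,t_1^g\le t_1^{g+1}$ nonzero entries, which is (S2). Lemma~\ref{lem:average}(b) gives (S3). The new error is at most $(2^g-1)\eta+2^g\eta=(2^{g+1}-1)\eta$, which is (S4). Finally, the new $\alpha_k$ has fewer than $p$ nonzero entries, so
\[
0\le\ip{\alpha_k}{\alpha_k}\le h-\frac{g+1}{2h}.
\]
Hence $g+1\le M$, and the new age is in the permitted range.
\end{proof}

\subsection{Separating sparsity from rank}

Repeating this step with a single value of $t$ gives a correction of rank at most $Mm/t$ and leaves fewer than $D(t)$ nonzero entries per column. This is not enough for Section~\ref{sec:domain}, where the relative rank must be exponentially small in the sparsity. We therefore use several values of $t$.

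\begin{theorem}[Sparse plus low-rank decomposition]\label{thm:decomposition}
Let $h\ge1$ be an integer and let $F$ map positive integers to positive integers. There are positive integers $p$ and $d_0$ with the following property. Let $A$ be a $p$-locally semidefinite symmetric integer matrix of order $m$, with entries of absolute value at most $h$. Then there are an integer $d\in[d_0]$, a set $T\subseteq[m]$ with $|T|\ge m/4$, and a matrix $S\in\mathbb Z^{T\times[m]}$ with at most $d$ nonzero entries in each row and column, such that
\[
\rank(A[T]-S)\le\frac m{F(d)}.
\]
For fixed $h$ and $F$, these data can be computed in time polynomial in $m$.
\end{theorem}

\begin{proof}
Define $t_1\ge\dots\ge t_{2M}$ backwards by
\[
t_{2M}=\tau,\qquad t_{b-1}=\max\bigl\{t_b,\ M\,F\bigl(4D(t_b)\bigr)\bigr\}.
\]
Let $p$ be given by \eqref{eq:p}, and let $d_0=\max_b4D(t_b)$. Starting from the initial state, perform stages $b=1,\dots,2M$. In stage $b$, apply Proposition~\ref{prop:step} with $t=t_b$ until every coordinate is nonzero in fewer than $D(t_b)$ residuals.

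\emph{Choice of a stage.} Each step raises the sum of the ages by $t$, and this sum never exceeds $Mm$. Hence every stage terminates, and some stage $b$ raises the sum by at most $m/2$. The set $T_0$ of rows that are not changed during this stage has at least $m/2$ elements. Put $d=4D(t_b)$.

\emph{Sparsity.} Consider the residuals at the end of stage $b$. Every coordinate is nonzero in fewer than $d/4$ of them, so they have fewer than $md/4$ nonzero entries in total. Thus fewer than $m/4$ residuals have more than $d$ nonzero entries. Remove these rows from $T_0$ to obtain $T$, and let $S$ have rows $s_k^T$, $k\in T$.

\emph{Rank.} The rows in $T$ had the same residuals at the beginning of stage $b$. By (S1) at that moment, $\rank(A[T]-S)$ is at most the number of steps in the earlier stages. This number is zero if $b=1$. Otherwise each earlier step raised the sum of the ages by at least $t_{b-1}$, so there were at most $Mm/t_{b-1}\le m/F(d)$ such steps.

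\emph{Cost.} There are at most $Mm$ steps. Each set $W$ can be found by examining all sets of at most $t_1$ rows. Since ages are at most $M$, all entries of the vectors $\alpha_k$ and $s_k$ have bit length bounded in terms of $h$ and $F$.
\end{proof}

\section{Explicit realization of the search domain}
\label{sec:domain}

We give two ways of shortening the list of supports. The first uses only strict convexity, and the second also uses the KKT conditions. Neither requires integer data. We then show that one of them applies to every large matrix in $\QH$.

\subsection{Disjoint obstructions}

\begin{proposition}[Domain from obstructions]\label{prop:obstructions}
If $Q$ has $\ell$ pairwise disjoint obstructions, each of size at most $k$, then it has a search domain of size at most $2^n\exp(-\ell\,2^{-k})$. The domain is explicit once the obstructions are given.
\end{proposition}

\begin{proof}
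A critical support meets each obstruction $W$ in one of its $2^{|W|}-1$ proper subsets. Index the sets with this property in mixed radix, using one digit for each obstruction and one bit for each remaining index. Their number is $2^n\prod_W(1-2^{-|W|})\le2^n\exp(-\ell\,2^{-k})$. Replace the empty set by $\{1\}$.
\end{proof}

\subsection{Recovering coordinates from the KKT conditions}

A \emph{$(d,r)$-splitting} of $Q$ consists of a set $T\subseteq[n]$ with $|T|\ge n/5$ and a real matrix $S\in\mathbb R^{T\times[n]}$, with at most $d$ nonzero entries in each row and column, such that $\rank(Q[T]-S)=r$. Define
\[
\beta_d=\frac{2^{-d-1}}{5(d+1)^2},\qquad \theta_d=\Bigl(\frac{\beta_d}{12}\Bigr)^2.
\]
Both numbers decrease with $d$, and $\theta_d<1/100$.

Suppose that a support avoids all the other indices that occur in row $k$ of $S$. The KKT condition for index $k$ then involves only $x_k$ and $r+1$ real parameters, which are common to all such indices. The next proof shows that a short combinatorial hint can replace these parameters exactly.

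\begin{proposition}[Domain from a splitting]\label{prop:splitting}
If $Q$ has a $(d,r)$-splitting with $r+1\le\theta_dn$, then it has a search domain of size at most $2^n\exp(-\beta_dn/2)$. For rational $Q$, the domain is explicit once a rational splitting of polynomial bit length is given.
\end{proposition}

\begin{proof}
\emph{Blocks.} For $k\in T$, let $s_k^T$ be row $k$ of $S$, and put $B_k=\supp(s_k)\cup\{k\}$. Each block $B_k$ has at most $d+1$ elements, and each index belongs to at most $d+1$ blocks. A block therefore meets at most $(d+1)^2$ blocks, itself included. Greedy selection gives a set $P\subseteq T$ whose blocks are pairwise disjoint, with
\[
|P|\ge\frac n{5(d+1)^2}.
\]
Write $\sigma_k=S_{kk}$. Disjointness implies $S_{kl}=0$ for distinct $k,l\in P$.

Factor $Q[T]-S=UV$, where $V$ has $r$ rows. Let $a_k\in\mathbb R^{r+1}$ be row $k$ of $U$ followed by the entry $-1$. All these data depend only on $Q$ and the splitting.

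Now fix a critical support $I$. Put $x=x^I$, $y=y^I$ and $\xi=(Vx,w(I))\in\mathbb R^{r+1}$. Then
\begin{equation}\label{eq:row}
y_k=s_k^Tx+a_k^T\xi\qquad(k\in T).
\end{equation}
We encode $I$ by four sets $(J,X,Y,Z)$.

\emph{The reduced support.} Obtain $J$ from $I$ by deleting every $k\in P$ for which $I\cap B_k=\{k\}$. Thus
\begin{equation}\label{eq:reduced}
J\cap B_k\ne\{k\}\qquad(k\in P).
\end{equation}
The set $E=\{k\in P: J\cap B_k=\emptyset\}$ is determined by $J$, and $I=J\cup(I\cap E)$. For $k\in E$, the vector $x$ vanishes on $B_k\setminus\{k\}$, so \eqref{eq:row} becomes
\begin{equation}\label{eq:isolated}
y_k=\sigma_kx_k+a_k^T\xi.
\end{equation}
It remains to describe $I\cap E$. Let $E_+=\{k\in E:\sigma_k>0\}$.

\emph{Indices with $\sigma_k\le0$.} Put $Z=I\cap(E\setminus E_+)$. We claim that $|Z|\le r+1$. Otherwise some $u\ne0$ supported in $Z$ satisfies the $r+1$ equations $Vu=0$ and $e^Tu=0$. Since $Z\subseteq P$,
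\[
u^TQu=\sum_{k\in Z}u_k\,s_k^Tu=\sum_{k\in Z}\sigma_ku_k^2\le0,
\]
which contradicts the definiteness of $I$.

\emph{Indices with $\sigma_k>0$.} Let $k\in E_+$. If $k\in I$, then $x_k>0$ and $y_k=0$, so \eqref{eq:isolated} gives $a_k^T\xi<0$. If $k\notin I$, then $x_k=0$ and $a_k^T\xi=y_k\ge0$. Hence a positive multiple of $\xi$ lies in the polyhedron
\[
\bigl\{\zeta\in\mathbb R^{r+1}:\ a_k^T\zeta\le-1\ \ (k\in E_+\cap I),\quad a_k^T\zeta\ge0\ \ (k\in E_+\setminus I)\bigr\}.
\]
Let $\zeta^*$ be its point of least Euclidean norm. By the optimality conditions for linear constraints, $\zeta^*$ lies in the span of the vectors $a_k$ whose constraints are active at $\zeta^*$. Choose a basis of this span among those vectors, and divide its indices into $X\subseteq E_+\cap I$ and $Y\subseteq E_+\setminus I$. Then $|X|+|Y|\le r+1$, and $\zeta^*$ is the unique solution of
\begin{equation}\label{eq:decode}
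\zeta\in\operatorname{span}\{a_k:k\in X\cup Y\},\qquad
a_k^T\zeta=-1\ \ (k\in X),\qquad a_k^T\zeta=0\ \ (k\in Y).
\end{equation}
The four sets therefore determine $I$, by the formula
\begin{equation}\label{eq:recover}
I=J\cup Z\cup\{k\in E_+: a_k^T\zeta^*<0\}.
\end{equation}

\emph{Size.} Let the domain be indexed by all quadruples in which $J\subseteq[n]$ satisfies \eqref{eq:reduced} and $X,Y,Z$ are subsets of $P$ of size at most $r+1$. The number of choices for $J$ is
\[
2^n\prod_{k\in P}\bigl(1-2^{-|B_k|}\bigr)\le2^n\exp(-\beta_dn).
\]
With $\theta=\theta_d$, the number of choices for each of $X,Y,Z$ is at most
\[
\sum_{i\le\theta n}\binom ni\le\theta^{-\theta n}(1+\theta)^n
\le\exp\bigl(\theta n(1+\ln(1/\theta))\bigr)\le\exp\bigl(2\sqrt\theta\,n\bigr)=\exp(\beta_dn/6).
\]
The product of the four bounds is $2^n\exp(-\beta_dn/2)$.

\emph{Access.} Index $J$ in mixed radix, and index $X,Y,Z$ by cardinality and lexicographic rank. To decode a quadruple, solve \eqref{eq:decode} and return the right-hand side of \eqref{eq:recover}. If the system has no unique solution, or the resulting set is empty, return $\{1\}$. The factorization $UV$ and the system \eqref{eq:decode} require only rational Gaussian elimination, which takes polynomial time \citep{Edmonds1967}.
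\end{proof}

The encoding never approximates $\xi$. It is therefore unaffected by exponentially small coordinates of $x^I$, nearly singular faces and zero multipliers.

\subsection{Construction of the domain}

\begin{theorem}[Explicit search domain]\label{thm:domain}
For every integer $H\ge1$ there are $\varepsilon>0$ and $n_0$ such that every $Q\in\QH$ of order $n\ge n_0$ has a search domain of size at most $2^{(1-\varepsilon)n}$. For rational $Q$, the domain is explicit.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:decomposition} with $h=2H$ and $F(d)=\lceil4/\theta_d\rceil$ to obtain $p$ and $d_0$. Put $\theta=\theta_{d_0}$ and $n_0=\lceil8/\theta\rceil$. By examining all sets of at most $p+1$ indices, choose a maximal family of pairwise disjoint obstructions of size at most $p+1$. Let $O$ be its union.

\emph{Many obstructions.} Suppose that $|O|\ge\theta n/4$. The family then has at least $\theta n/(4(p+1))$ members. Proposition~\ref{prop:obstructions} gives a domain of size at most $2^n\exp(-c_1n)$, where
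\[
c_1=\frac{\theta\,2^{-p-1}}{4(p+1)}.
\]

\emph{Few obstructions.} Suppose that $|O|<\theta n/4$. Choose $o\notin O$, and put $C=[n]\setminus(O\cup\{o\})$. Since $\theta<1/100$ and $n\ge8/\theta$, we have $|C|\ge4n/5$. By maximality, every nonempty set of at most $p+1$ indices outside $O$ is definite. In particular, any two such indices are adjacent in the convexity graph. For $i,j\in C$, with $\gamma_{ii}=0$, define
\begin{equation}\label{eq:gram}
A_{ij}=\gamma_{io}+\gamma_{jo}-\gamma_{ij}=2(q_{ij}-q_{io}-q_{oj}+q_{oo}).
\end{equation}
The first expression shows that $A$ is an integer matrix with entries of absolute value at most $2H$. The second gives $\alpha^TA\alpha=2u^TQu$ for $u=\sum_{i\in C}\alpha_i(e_i-e_o)$. If $\alpha$ has at most $p$ nonzero entries, then $u$ has sum zero and is supported on at most $p+1$ indices outside $O$. Hence $A$ is $p$-locally semidefinite.

Theorem~\ref{thm:decomposition} provides $d\le d_0$, a set $T\subseteq C$ with $|T|\ge|C|/4\ge n/5$, and a matrix $S'$ with at most $d$ nonzero entries in each row and column, such that $\rank(A[T]-S')\le\theta_dn/4$. Let $S$ equal $S'/2$ on the columns in $C$ and zero on the other columns. By \eqref{eq:gram}, for $i\in T$ and $j\in C$,
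\[
q_{ij}-S_{ij}=\tfrac12(A_{ij}-S'_{ij})+q_{io}+(q_{oj}-q_{oo}).
\]
The last two terms contribute rank at most two, and the remaining columns contribute rank at most $|O|+1$. Thus $r=\rank(Q[T]-S)$ satisfies
\[
r+1\le\frac{\theta_dn}4+\frac{\theta n}4+4\le\theta_dn,
\]
because $\theta\le\theta_d$ and $\theta n\ge8$. Proposition~\ref{prop:splitting} gives a domain of size at most $2^n\exp(-c_2n)$, where $c_2=\beta_{d_0}/2$.

Take $\varepsilon=\min\{c_1,c_2\}$. For rational $Q$, the family of obstructions and the splitting are computed in polynomial time, so the domain is explicit in both cases.
\end{proof}

\section{Support search and resource analysis}
\label{sec:search}

\subsection{Exact minimization and resource bounds}

We use three known results. First, admissibility of a support can be decided, and $x^I$ and $w(I)$ computed exactly, in time $\poly(L)$ \citep[Sections 3 and 4.1]{Cesarone2026}. Second, a Boolean circuit can be simulated with linear overhead by NOT, CNOT and Toffoli gates, with all work qubits returned to zero \citep{Bennett1973}. Third, given a coherent comparison oracle for a strict total order on $N$ elements, the algorithm of \citet{DurrHoyer1996} returns the least element with probability at least $1/2$, using $O(\sqrt N)$ comparisons and Grover iterations.

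\begin{theorem}[Exact search below the enumeration bound]\label{thm:search}
Fix $H$, and let $\varepsilon$ be as in Theorem~\ref{thm:domain}. For rational $Q\in\QH$ of order $n$ and binary length $L$, an exact rational global minimizer of \eqref{eq:stqp} can be computed
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item deterministically, in time $2^{(1-\varepsilon)n}\poly(L)$ and space $\poly(L)$;
\item with probability at least $1-\delta$, for any $\delta\in(0,1/2]$, by a quantum algorithm with $\poly(L)$ qubits and
\[
2^{(1-\varepsilon)n/2}\poly(L)\log(1/\delta)
\]
gates and classical operations. It uses only Hadamard, NOT, CNOT and Toffoli gates.
\end{enumerate}
The same bounds hold for deciding whether $Q$ is copositive. They include all preprocessing and data access.
\end{theorem}

\begin{proof}
For $n<n_0$, enumerate all supports. Otherwise take the domain $\pi$ of Theorem~\ref{thm:domain}. Pad it with copies of $\{1\}$ until its size $N$ is a power of two, which at most doubles the size. Order the indices as follows. Those with admissible $\pi(j)$ come first, in increasing order of $w(\pi(j))$, and all remaining ties are broken by $j$.

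Every admissible support gives a feasible point. By Proposition~\ref{prop:critical}, some critical support has value $v^*$, and this support occurs in the domain. The least index $j$ therefore yields a global minimizer $x^{\pi(j)}$. Two indices can be compared in time $\poly(L)$, so a scan of the domain proves (a).

For (b), compile the comparison into a Boolean circuit of polynomial size, with the instance wired in, and make it reversible. Hadamard gates prepare the uniform superposition on the $\log_2N$ index qubits. The reflection about this state and the phase oracle are both implemented exactly by phase kickback, with the stated gates. Run minimum finding $\lceil\log_2(1/\delta)\rceil$ times and keep the least index returned. All runs fail with probability at most $\delta$.

Finally, the sign of the exact value $v^*$ decides copositivity.
\end{proof}

\begin{corollary}[Cardinality-constrained StQP]\label{cor:cardinality}
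Let $K\in[n]$. Under the additional constraint $|\supp(x)|\le K$, the bounds of Theorem~\ref{thm:search}(a) and (b) hold with $2^{(1-\varepsilon)n}$ replaced by $2^{(1-\varepsilon)n}+\binom nK$, and $2^{(1-\varepsilon)n/2}$ by the square root of this quantity.
\end{corollary}

\begin{proof}
Take an optimal point $x$ with inclusion-minimal support $I$. The face $\Delta^n_I$ is feasible, so the argument of Proposition~\ref{prop:critical} shows that $I$ is admissible and $x=x^I$. If $|I|<K$, the segment from $x$ to any vertex is feasible, so \eqref{eq:kkt} holds and $I$ is critical. It therefore suffices to append the sets of size $K$ to the domain and to treat larger sets as inadmissible.
\end{proof}

\subsection{The number of local solutions}

\begin{corollary}[Exponential improvement of Sperner's bound]\label{cor:count}
If $Q\in\QH$ has order $n\ge n_0$, then \eqref{eq:stqp} has at most $2^{(1-\varepsilon)n}$ strict local minimizers. If $Q$ is copositive, the same bound holds for its minimal zeros, that is, the points $x\in\Delta^n$ of inclusion-minimal support among those with $x^TQx=0$.
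\end{corollary}

\begin{proof}
By Proposition~\ref{prop:critical}, each such point equals $x^I$ for a critical support $I$. Apply Theorem~\ref{thm:domain}.
\end{proof}

In particular, the bound applies to the number of evolutionarily stable strategies of a game whose payoff matrix is symmetric and has bounded integer entries.

\subsection{Comparison baseline}

When the convexity graph is complete, the layerwise algorithm of \citet{Cesarone2026} has a query budget of at least $\sum_{k\ge2}\binom nk^{1/2}\ge(2^n-n-1)^{1/2}$, up to a constant factor. For each fixed $H$, Theorem~\ref{thm:search} lowers this exponent. It also lowers the classical exponent, so the relation between the quantum and classical bounds remains quadratic.

A search domain cannot have subexponential size in general. Take a block-diagonal matrix with $3\times3$ blocks, each having diagonal entries $1$ and off-diagonal entries $2$. It belongs to $\mathcal Q_2$, and all $3^{n/3}$ sets with one index from each block are critical.

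The proof of Theorem~\ref{thm:decomposition} uses $16H^2$ stages, each of which adds a bounded number of exponentiations. Our bound on $1/\varepsilon$ is consequently a tower of height $O(H^2)$. For matrices with at most $d$ nonzero entries per row, of any precision, Proposition~\ref{prop:splitting} applies directly and gives a saving of order $2^{-d}n/d^2$ in the exponent for large $n$.

\section{Conclusions}
\label{sec:conclusions}

At every fixed precision, exhaustive enumeration of supports is exponentially suboptimal for StQP, and so is quantum search over all supports. The convexity graph records only the obstructions of size two. Passing to obstructions of a larger constant size either excludes most supports directly, or exposes an exact sparse plus low-rank structure in which the KKT conditions exclude them. In both cases the remaining candidates can be indexed in polynomial time. For fixed-precision data, this answers the question of \citet{Cesarone2026} about smaller accessible domains.

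The main open problem is to remove the dependence on $H$. Our proof uses integrality when it rounds an average of rows, and it gives no exponential saving for unrestricted real or rational matrices. A second problem concerns the cardinality constraint. Corollary~\ref{cor:cardinality} gives a bound exponentially below $2^n$ whenever $K/n$ stays away from $1/2$. The case $K\approx n/2$ remains open, because an optimal support of size exactly $K$ need not satisfy the KKT conditions on the simplex.

\appendix

\section{Proof of Lemma~\ref{lem:average}}
\label{app:proofs}

Write the Gram matrix $(\ip{\alpha_k}{\alpha_l})_{k,l}$ as $\kappa ee^T+\Gamma$. The diagonal entries of $\Gamma$ have absolute value at most $2h$, and its other entries lie in $[0,1/t]$. Every row of $\Gamma$ thus has absolute sum at most $2h+1\le3h$. Since $\Gamma$ is symmetric, its operator norm is at most $3h$. The vectors $\alpha_k$, together with any one unit vector, are supported on at most $p$ indices, so the Cauchy--Schwarz inequality applies to their linear combinations.

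(a) Fix $i$ and put $\lambda_k=\ip{\alpha_k-\bar\alpha}{e_i}$. Then $\sum_k\lambda_k=0$, and hence
\[
\|\lambda\|_2^2=\Bigl\langle\sum_k\lambda_k\alpha_k,\,e_i\Bigr\rangle
\le(\lambda^T\Gamma\lambda)^{1/2}A_{ii}^{1/2}\le\sqrt3\,h\,\|\lambda\|_2.
\]
Thus $\|\lambda\|_2\le2h$, and some $|\lambda_k|$ is at most $2h/\sqrt t$.

(b) From $9/16\le\ip{\bar\alpha}{e_j}^2\le h\ip{\bar\alpha}{\bar\alpha}$ we obtain $\ip{\bar\alpha}{\bar\alpha}\ge9/(16h)$. Each number $\ip{\alpha_k}{\bar\alpha}=\kappa+(\Gamma e)_k/t$ is within $3h/t$ of $\kappa$, and so is their average $\ip{\bar\alpha}{\bar\alpha}$. Therefore $\ip{\alpha_k}{\bar\alpha}\ge\ip{\bar\alpha}{\bar\alpha}-6h/t$. Using $t\ge256h^2$,
\begin{align*}
\ip{\alpha_k-\bar\alpha}{\alpha_k-\bar\alpha}
&\le\ip{\alpha_k}{\alpha_k}-\ip{\bar\alpha}{\bar\alpha}+\frac{12h}t\\
&\le\ip{\alpha_k}{\alpha_k}-\frac9{16h}+\frac3{64h}
\le\ip{\alpha_k}{\alpha_k}-\frac1{2h}.
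\end{align*}
\hfill$\square$

\end{document}
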